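# Windows, frames, and capacities: partitioning linear matroids in nearly the time of Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the matroid of an $r\times m$ matrix over any field. Let $k$ and the capacities of the elements be integers at most $U$. We give a Las Vegas algorithm for the $k$-fold sum of $M$ that uses $\tilde O(mr^{\omega-1})$ expected field operations. Here $\omega$ is the matrix multiplication exponent, and the hidden factor is polynomial in $\log(mU)$. The algorithm finds a maximum cost base and a certificate of its size. It also finds an implicit partition, from which any one of the $k$ independent sets can be retrieved within the same bound.

The bound also holds for the covering and packing numbers, for the principal partition, and for testing whether a point with common denominator at most $U$ lies in the matroid polytope. The method extends to sums of different linear matroids.

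## 1. Introduction.

Covering a matroid by independent sets, packing it with bases, and testing a point against its polytope are three forms of Edmonds' matroid partitioning problem [Ed65a-b]. Gabow and Westermann [GW] showed how much can be saved by exploiting the way the matroid is given, working mainly with matroids of graphs. This paper treats matroids of matrices. Up to logarithmic factors, we solve the problem for the price of one Gaussian elimination, however many times each summand and each element is repeated.

Let $M_1,\dots,M_h$ be matroids on a set $S$ of $m$ elements, with rank functions $\rho_i$. Matroid $M_i$ is given by a matrix over a field $F$, with $r_i$ rows and a column $a_{i,e}$ for each $e$ in a set $S_i\subseteq S$. Elements outside $S_i$ are loops of $M_i$, and we put $a_{i,e}=0$ for them. The sets $S_i$ cover $S$. The size of the input is measured by
$$L=\sum_i|S_i|,\qquad R=\sum_i r_i .$$
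Summand $M_i$ has a *multiplicity* $k_i$, and element $e$ has a *capacity* $w_e$. These are integers between $0$ and $U$, where $U\ge2$.

An integer vector $y$ on $S$ is *independent* if it has a *partition*
$$y=\sum_{i=1}^h\sum_{a=1}^{k_i}\chi(I_{i,a}),\qquad I_{i,a}\text{ independent in }M_i,$$
where $\chi$ denotes an incidence vector. A *base* is an independent vector $y\le w$ whose total size $y(S)$ is as large as possible. Put $f=\sum_i k_i\rho_i$. By the matroid partition theorem, the size of a base is
$$\mu=\min_{X\subseteq S}\ f(X)+w(S-X).\tag{1}$$
The *top set* $T$ is the largest minimizer in (1). It consists of the elements whose capacity can be raised without raising $\mu$. For unit capacities it is the span of a top clump [GW, Section 5].

**Theorem 1.1.** *For linear matroids over any field, a Las Vegas algorithm does the following in $\tilde O(LR^{\omega-1})$ expected field operations. Here $\tilde O$ hides a polynomial in $\log(LU)$.*

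*(a) It finds $\mu$ and $T$.*

*(b) Given costs on the elements, it finds a base $y$ of maximum cost.*

*(c) It builds a data structure for one partition of $y$. The structure returns any requested set $I_{i,a}$ in $\tilde O(LR^{\omega-1})$ operations, and lists all the nonempty sets in $\tilde O(\mu R^{\omega-1})$ operations.*

Table I gives the consequences for a single $r\times m$ matrix $A$ of rank $r$, with $|A|$ nonzero entries.

| Problem | Previous bound | New bound |
|---|---|---|
| rank of the $k$-fold sum, unit capacities | $k\lvert A\rvert+(kr)^\omega$ [CKL] | $\lvert A\rvert+kr^\omega$ |
| finding $k$ disjoint bases | $k\lvert A\rvert+\min\{k^{\omega+1}r^\omega,\ k^3r^3\}$ [CKL] | $\lvert A\rvert+kr^\omega$ |
| rank and top set with binary $k$ and capacities; polytope membership | $mr^\omega+m^3$, via [LSW] | $mr^{\omega-1}$ |
| covering number, packing number and principal partition, binary capacities | $mr^\omega+m^3$, via [LSW] | $mr^{\omega-1}$ |

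*Table I. Field operations, omitting powers of $\log(mU)$. The first two new bounds are Monte Carlo and the others are Las Vegas.*

Consider unit capacities first. The standard algebraic method stacks $k$ randomly scaled copies of $A$ [Ed67, H, CKL, CKS], and so pays a factor of $k^\omega$ or more. The oracle algorithms of [Cu86, BMNT, Q] depend less on $k$ and more on $r$. Our term $kr^\omega$ is what Gaussian elimination spends just to check $k$ proposed bases.

Those exact algorithms take time polynomial in $k$, not in $\log k$. For a single matroid, the binary case is the polytope membership problem of Cunningham [Cu84]. The best earlier bound we know for it on general matrices comes from submodular minimization by cutting planes [LSW]. That method makes $\tilde O(m)$ calls to the greedy algorithm, and the table charges only $r^\omega$ for each call. The new bound is smaller by a factor of at least $r$, apart from logarithms. For $m=O(r)$ it matches the best known bound for the rank of a matrix, which is the case $k=1$.

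Real matrices also admit numerical scaling methods [HM, JLT], whose guarantees involve accuracy, margin or conditioning parameters. Graphic matroids have faster flow-based algorithms [AK, Ar26], which we do not improve.

The algorithm rests on two ideas. The first is the *window*, a minor of the sum with $O(L)$ elements that describes the sum near the given capacities. We read the multiplicities and capacities one bit at a time, as in network scaling [Ga]. The next window is a minor of the sum of two copies of the current window and some of the given matroids. Both copies can use the same matrix, so the computation resembles repeated squaring. This alone gives part (a) in $O(L^\omega\log U)$ operations over a large enough field. Kratsch and Wahlström [KW] earlier used small random representations of large matroids for compression.

The second idea is to store a window as a *frame*, a family of point evaluations on vectors of polynomials. Summing a frame with itself becomes the substitution $x\mapsto x^2-x$, which doubles the degrees but not the number of coordinates. Contraction becomes an interpolation problem, for which we use the algorithm of [JNSV].

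Powers of evaluation points were used to encode tree packings in [GLSTW]. Halving a sum recursively appears in the Convert Step of [GW]. Our way of recovering a partition adapts Harvey's divide-and-conquer scheme [H].

Section 2 develops windows for arbitrary matroids. Section 3 represents them by matrices, and Section 4 by frames. Section 5 recovers the partition. Section 6 treats costs, covering, packing and the principal partition. Section 7 covers sparse matrices, integer matrices and a parallel algorithm. We close this section with conventions.

Fix $\omega$, with $2<\omega\le3$, so that $n\times n$ matrices over $F$ can be multiplied in $O(n^\omega)$ operations. Gaussian elimination on an $n\times\ell$ matrix takes $O(n\ell\min\{n,\ell\}^{\omega-2})$ operations, and finds the lexicographically first row basis [JPS]. So we may assume that the given matrices have full row rank. Summands without rows are discarded. Any element then lying in no $S_i$ belongs to $T$ and is set aside. Thus $m\le L$ and $h\le R\le L$.

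We draw random elements from a subset of the field of size $(LU)^{O(1)}$. If $F$ is too small we use an extension of degree $O(\log LU)$, at a polylogarithmic cost per operation. All other work is on integers of $O(\log LU)$ bits, or consists of comparing costs, and stays within the stated bounds.

A *polymatroid function* $g$ is a nondecreasing submodular function on subsets of $S$ with $g(\emptyset)=0$. For a real vector $y\ge0$ define
$$g\langle y\rangle=\min_X\ g(X)+y(S-X),\qquad P(g)=\{z\ge0: z(X)\le g(X)\text{ for all }X\}.$$
Thus $\mu=f\langle w\rangle$. It is classical that $g\langle y\rangle=\max\{z(S):z\in P(g),\ z\le y\}$ and that $P(g+g')=P(g)+P(g')$ [S, Chapter 44]. Together these give
$$(g+g')\langle y\rangle=\max\{\,z(S)+g'\langle y-z\rangle : z\in P(g),\ z\le y\,\}.\tag{2}$$

## 2. Windows.

This section reduces a sum with binary multiplicities to a short sequence of small sums. The matroids need not be linear.

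Let $b$ be the number of bits of $U$. For $0\le j\le b$ put
$$k_i^j=\lfloor k_i/2^{b-j}\rfloor,\qquad w_e^j=\lfloor w_e/2^{b-j}\rfloor,\qquad f_j=\sum_i k_i^j\rho_i .$$
Then $f_0=0$, $f_b=f$ and $f_{j+1}=2f_j+g_j$. Here $g_j=\sum_{i\in H_j}\rho_i$, where $H_j$ is the set of $i$ with $k_i^{j+1}$ odd.

Let $\delta_e$ be the number of sets $S_i$ that contain $e$. Define
$$d_e=\delta_e+1,\qquad c_e^j=\max\{0,\ w_e^j-\delta_e\},\qquad \gamma^j=c^{j+1}-2c^j .$$
If $c_e^j>0$, then $\gamma_e^j$ is $\delta_e$ or $\delta_e+1$. If $c_e^j=0$, then $w_e^{j+1}\le2\delta_e+1$. Therefore
$$0\le\gamma^j\le d,\qquad\text{and}\qquad \gamma_e^j\ge\delta_e\ \text{ whenever } c_e^j>0.\tag{3}$$

Give each element $e$ its own $d_e$ *slots*, and let $Q$ be the set of all slots. So $|Q|=L+m\le2L$. For a set $Z$ of slots, $[Z]$ is the vector that counts the slots of each element in $Z$.

Form the matroid sum with multiplicities $k^j$, after replacing each $e$ in every summand by $c_e^j+d_e$ parallel copies. Contract $c_e^j$ copies of each $e$, and identify the others with its slots. The result is the $j$th *window* $N_j$. It is the matroid on $Q$ with rank function
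$$\nu_j(Z)=f_j\langle c^j+[Z]\rangle-f_j\langle c^j\rangle .$$
For $X\subseteq S$, let $\pi_j(X)$ be the rank in $N_j$ of the set of all slots of elements of $X$. This is a polymatroid function. Although the window is defined by integer capacities, it also accounts for fractional ones.

**Lemma 2.1.** *For every real vector $y$ with $0\le y\le d$,*
$$f_j\langle c^j+y\rangle=f_j\langle c^j\rangle+\pi_j\langle y\rangle .$$
*In particular $\nu_j(Z)=\pi_j\langle[Z]\rangle$.*

**Proof.** By the definitions, the right-hand side equals
$$\min_{X,Y}\ f_j(X)+c^j(S-X)+d(Y-X)+y(S-Y).$$
For fixed $X$ the choice $Y=X$ is optimal, because $0\le y\le d$. This leaves the left-hand side. ∎

**Lemma 2.2.** *If $\gamma^j\le y\le2d$, then*
$$f_{j+1}\langle2c^j+y\rangle=2f_j\langle c^j\rangle+(2\pi_j+g_j)\langle y\rangle .$$

**Proof.** By (2), the left-hand side is the maximum of
$$z(S)+(2f_j)\langle2c^j+y-z\rangle$$
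over $z\in P(g_j)$ with $z\le2c^j+y$. Every $z\in P(g_j)$ has $z\le\delta$. So by (3), the constraint $z\le2c^j+y$ is equivalent to $z\le y$. For such $z$ we have $0\le(y-z)/2\le d$, and Lemma 2.1 gives
$$(2f_j)\langle2c^j+y-z\rangle=2f_j\langle c^j+(y-z)/2\rangle=2f_j\langle c^j\rangle+(2\pi_j)\langle y-z\rangle .$$
Apply (2) again. ∎

To restate this in terms of matroids, give each slot $\tau$ a *twin* $\tau'$. Let $Q^+$ be the set of slots and twins, and let $[Z]$ count twins as well. Extend $N_j$ to $Q^+$ by making $\tau'$ parallel to $\tau$. Regard $M_i$ as a matroid on $Q^+$ in which the slots and twins of $e$ are parallel copies of $e$. Define
$$\widetilde N_j=N_j\vee N_j\vee\bigvee_{i\in H_j}M_i ,$$
where $\vee$ is the matroid sum. Let $\Gamma_j$ consist of $\gamma_e^j$ twins of each element $e$. There are enough twins by (3).

**Theorem 2.3.** *$N_{j+1}$ is obtained from $\widetilde N_j$ by contracting $\Gamma_j$ and deleting the other twins. The rank of $\Gamma_j$ in $\widetilde N_j$ is $f_{j+1}\langle c^{j+1}\rangle-2f_j\langle c^j\rangle$.*

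**Proof.** We claim that every $Z\subseteq Q^+$ has rank $(2\pi_j+g_j)\langle[Z]\rangle$ in $\widetilde N_j$. By the matroid partition theorem its rank is
$$\min_{Y\subseteq Z}\ 2\nu_j(Y)+g_j(\bar Y)+|Z-Y|,\tag{4}$$
where $\bar Y$ is the support of $[Y]$. Given $X\subseteq S$, let $Y$ consist of the members of $Z$ that belong to elements of $X$. This shows that (4) is at most $2\pi_j(X)+g_j(X)+[Z](S-X)$.

For the reverse inequality, fix $Y$. Identifying twins with their slots at most halves each coordinate of $[Y]$. So by Lemma 2.1,
$$2\nu_j(Y)\ge(2\pi_j)\langle[Y]\rangle=2\pi_j(X)+[Y](S-X)$$
for some $X$. We may take $X\subseteq\bar Y$, since $\pi_j$ is nondecreasing. Then $g_j(\bar Y)\ge g_j(X)$ and $[Y](S-X)+|Z-Y|\ge[Z](S-X)$. This proves the claim.

Now let $Z\subseteq Q$, and apply Lemma 2.2 to $y=\gamma^j+[Z]$. It shows that $\Gamma_j\cup Z$ has rank $f_{j+1}\langle c^{j+1}+[Z]\rangle-2f_j\langle c^j\rangle$. Both assertions follow. ∎

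The first window consists of loops, and the last one determines the answer. Let $Z_*$ contain $w_e-c_e^b=\min\{w_e,\delta_e\}$ slots of each $e$. Let $\sigma_e$ be a slot of $e$ outside $Z_*$. Then
$$\mu=f\langle c^b\rangle+\nu_b(Z_*),\qquad T=\{e: Z_*\text{ spans }\sigma_e\text{ in }N_b\}.\tag{5}$$

## 3. Representing windows.

This section turns Theorem 2.3 into an algorithm for linear matroids. Our random multipliers are not independent from one bit to the next. They are linked by the polynomial
$$\varphi(x)=x^2-x,$$
which satisfies $\varphi(1-x)=\varphi(x)$. Section 4 exploits this link.

The *parameters* are scalars $u_\tau$ for $\tau\in Q$, and $\alpha_{j,i,\tau}$ for $0\le j<b$, $i\in H_j$ and $\tau\in Q^+$. Put
$$t_\tau^b=u_\tau,\qquad t_\tau^j=\varphi(t_\tau^{j+1}).$$
We define spaces $V_j$, subspaces $C_j\subseteq V_j$, and vectors $v_\tau^j\in V_j$. For $j=0$ they are all zero. Let
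$$V_{j+1}=V_j\oplus V_j\oplus\bigoplus_{i\in H_j}F^{r_i}.$$
For a slot $\tau$ of element $e$, write $s_\tau=t_\tau^{j+1}$ and set
$$\begin{aligned}
v_\tau^{j+1}&=\big(v_\tau^j,\ \ s_\tau v_\tau^j,\ \ (\alpha_{j,i,\tau}\,a_{i,e})_{i\in H_j}\big),\\
v_{\tau'}^{j+1}&=\big(v_\tau^j,\ \ (1-s_\tau)v_\tau^j,\ \ (\alpha_{j,i,\tau'}\,a_{i,e})_{i\in H_j}\big).
\end{aligned}\tag{6}$$
Finally, $C_{j+1}$ is spanned by $C_j\oplus C_j\oplus0$ and the vectors (6) of the members of $\Gamma_j$. These spaces can be huge, and the algorithm never writes them down.

**Lemma 3.1.** *Suppose the parameters are independent indeterminates. Then the vectors $v_\tau^j$, $\tau\in Q$, taken modulo $C_j$, represent $N_j$. Also $\dim C_j=f_j\langle c^j\rangle$.*

**Proof.** We use induction on $j$. By Theorem 2.3 it suffices to show that the vectors (6), taken modulo $C_j\oplus C_j\oplus0$, represent $\widetilde N_j$. Write them as the columns of a matrix with $2+|H_j|$ blocks of rows. Let $v_\tau$ denote $v_\tau^j$ modulo $C_j$.

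Suppose a set of columns is linearly independent. Expand a nonzero maximal minor by Laplace's rule along the blocks. A nonzero term partitions the set into independent sets of the summands of $\widetilde N_j$.

For the converse, we first show that the first two blocks represent $N_j\vee N_j$. Let $K$ be the field generated over $F$ by the $t_\tau^j$ and by the parameters $\alpha_{j',i,\tau}$ with $j'<j$. The $v_\tau$ have coordinates in $K$. The $s_\tau$ are nonconstant polynomials in distinct indeterminates, so they are algebraically independent over $F(\alpha)$. The polynomials $\varphi^q$ and $x\varphi^q$, for $q\ge0$, have distinct degrees. Hence the squarefree monomials in the $s_\tau$ are linearly independent over the ring $F(\alpha)[\varphi(s_\tau):\tau\in Q]$. Clearing denominators shows that they are linearly independent over $K$.

Let $Z=Z_0\cup Z_1$ be a partition into independent sets of $N_j$. If $Z$ contains both $\tau$ and $\tau'$, then they lie in different parts. Since $s_\tau\ne1-s_\tau$, we may replace their columns by $(v_\tau,0)$ for the one in $Z_0$ and $(0,v_\tau)$ for the one in $Z_1$. Every other column of $Z$ is $(v_\tau,y_\tau v_\tau)$ with $y_\tau\in\{s_\tau,1-s_\tau\}$. Call these columns *single*. They involve distinct slots $\tau$.

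Choose $|Z_0|$ rows of the first block on which the vectors $v_\tau$ of $Z_0$ are independent. Choose $|Z_1|$ rows of the second block in the same way. The resulting minor is a multilinear polynomial in the $y_\tau$ with coefficients in $K$. Consider the product of the $y_\tau$ over the single columns of $Z_1$. Up to sign, its coefficient is a product of two nonzero determinants. So the minor is a nonzero multilinear polynomial in the $y_\tau$, and hence also in the $s_\tau$. By the independence of the squarefree monomials, its value is nonzero.

In the remaining blocks, each column is multiplied by its own new indeterminate. Take a set that is independent in $\widetilde N_j$. Partition it among $N_j\vee N_j$ and the $M_i$, and choose rows as before. Expand the minor with the first two blocks treated as one. Different terms carry different monomials in the new indeterminates, and the term of our partition is nonzero. ∎

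An unlucky choice of parameters can err in only one direction.

**Lemma 3.2.** *For any values of the parameters and any $Z\subseteq Q$, the span of $C_j$ and $\{v_\tau^j:\tau\in Z\}$ has dimension at most $f_j\langle c^j+[Z]\rangle$.*

**Proof.** The space $V_j$ is a direct sum with $k_i^j$ copies of each $F^{r_i}$. Let $W_e$ be the span of all the copies of the vectors $a_{i,e}$. Then $\sum_{e\in X}W_e$ has dimension $f_j(X)$. By induction, $v_\tau^j\in W_e$ for every slot $\tau$ of $e$, and $C_j$ has a spanning list with $c_e^j$ vectors from each $W_e$. So for every $X$, the dimension in question is at most $f_j(X)+(c^j+[Z])(S-X)$. ∎

Call two indexed families of vectors *equivalent* if they have the same linear dependencies. The algorithm keeps a family equivalent to the $v_\tau^j$ modulo $C_j$, together with the number $\dim C_j$. Both (6) and contraction respect equivalence.

*Draw Step.* Choose the parameters at random from a set of $\Theta(L^2U^2)$ field elements. Repeat until, for each $j$, the $2|Q|$ values $t_\tau^j$ and $1-t_\tau^j$ are distinct. Then do the next two steps for $j=0,\dots,b-1$.

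*Double Step.* Form the family (6) from the current family.

*Contract Step.* Find the rank of $\Gamma_j$, and add it to $2\dim C_j$ to get $\dim C_{j+1}$. Pass to the quotient by the span of $\Gamma_j$, and discard the twins.

*Test Step.* Contract $Z_*$ in the last family. Let $\hat\mu$ be $\dim C_b$ plus the rank of $Z_*$. Let $\hat T$ be the set of elements $e$ for which the vector of $\sigma_e$ has become zero. If $f(\hat T)+w(S-\hat T)=\hat\mu$, return $\hat\mu$ and $\hat T$. Otherwise start again.

**Lemma 3.3.** *A returned answer is correct. Each attempt succeeds with probability at least $1/2$.*

**Proof.** By Lemma 3.2 and (1), we have $\hat\mu\le\mu\le f(\hat T)+w(S-\hat T)$. So if the test succeeds, then $\hat\mu=\mu$ and $\hat T$ is a minimizer, whence $\hat T\subseteq T$. If $e\in T$, then Lemma 3.2 shows that adding $\sigma_e$ to $Z_*$ cannot raise the dimension above $\mu$. So $e\in\hat T$.

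By Lemma 3.1 and (5), the test succeeds when the parameters are indeterminates. It still succeeds after substitution provided that at most $m+1$ fixed minors stay nonzero. One of these witnesses $\hat\mu=\mu$, and there is one more for each $e\notin T$. They are minors of the spanning lists in Lemma 3.2, so each has order at most $mU+1$. By (6), their entries are polynomials in the parameters of degree at most
$$1+\sum_{j=1}^b2^{b-j}=2^b\le2U .$$
Distinctness in the Draw Step is the nonvanishing of $O(bL^2)$ nonzero polynomials of degree at most $2U$. The product of all these polynomials has degree $O(L^2U^2)$. The Schwartz–Zippel lemma completes the proof. ∎

The simplest implementation stores the current family as a matrix with at most $|Q|$ rows. The Double Step produces a matrix with $O(L)$ rows and columns. Gaussian elimination performs the Contract Step and removes redundant rows. The value $f(\hat T)$ takes one elimination per summand, for a total of $O(LR^{\omega-1})$ operations.

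**Theorem 3.4.** *Over a field with at least $c_0L^2U^2$ elements, where $c_0$ is an absolute constant, $\mu$ and $T$ can be found in $O(L^\omega\log U)$ expected operations.* ∎

## 4. Frames.

This section implements the same steps in $\tilde O(LR^{\omega-1})$ operations. A window can have rank proportional to $L$ even when $R$ is small, so it must be stored implicitly.

A *frame* of *width* $n$ consists of positive integers $D_1,\dots,D_n$ and a family of *probes*. The integers define the space
$$\Lambda=\{p\in F[x]^n:\deg p_l<D_l\text{ for all }l\}.$$
A probe is a pair $(t,a)$, with a *point* $t\in F$ and a vector $a\in F^n$. It stands for the linear functional $p\mapsto p(t)\cdot a$ on $\Lambda$. This functional has coordinates $t^qa_l$ for $0\le q<D_l$, and it is zero exactly when $a=0$. In all our frames, at most four probes share a point.

We use the following result. It is the case of a diagonal Jordan matrix in the main theorem of [JNSV].

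**Interpolation Theorem.** *Let $\ell\ge n$ pairs $(t,a)\in F\times F^n$ and integers $D_1,\dots,D_n$ be given. Consider the $F[x]$-module of row vectors $p$ with $p(t)\cdot a=0$ for all the pairs. Its basis $B\in F[x]^{n\times n}$ in Popov form for the shift $-D$ can be computed deterministically in $\tilde O(\ell n^{\omega-1})$ operations.*

We need two standard properties of this form. Let $\varepsilon_l=\deg B_{ll}$.

* Column $l$ has degree $\varepsilon_l$, and $\sum_l\varepsilon_l\le\ell$.
* The predictable degree property holds: for every $z\in F[x]^n$,
$$\max_l\big(\deg(zB)_l-D_l\big)=\max_l\big(\deg z_l+\varepsilon_l-D_l\big).\tag{7}$$

**Lemma 4.1.** *Consider a frame of width $n$ with $\ell$ probes, and a set $\Gamma$ of its probes. In $\tilde O(\ell n^{\omega-1})$ operations we can find the rank of $\Gamma$, and a frame equivalent to the other probes modulo the span of $\Gamma$. The new frame has width at most $n$, and each probe keeps its point.*

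**Proof.** We first arrange that $n\le\ell$. If $n>\ell$, form the $n\times\ell$ matrix of the vectors $a$, and sort its rows by nonincreasing $D_l$. Keep the lexicographically first row basis. A discarded row is a combination of kept rows whose bounds are at least as large. So each discarded coordinate $t^qa_l$ is a combination of kept coordinates, with the same coefficients for all probes. The narrower frame is therefore equivalent. This takes $\tilde O(n\ell^{\omega-1})$ operations, which is within the bound.

Apply the Interpolation Theorem to $\Gamma$, padded with zero probes. The quotient of $\Lambda^*$ by the span of $\Gamma$ is the dual of the subspace $\Lambda'\subseteq\Lambda$ annihilated by $\Gamma$. By (7),
$$\Lambda'=\{zB:\deg z_l<D_l-\varepsilon_l\text{ for all }l\}.$$
So $\Gamma$ has rank $\sum_l\min\{D_l,\varepsilon_l\}$. The new frame has bounds $D_l-\varepsilon_l$ and probes $(t,B(t)a)$. Coordinates whose bound is not positive are dropped.

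It remains to compute the vectors $B(t)a$. Let $E=\lceil\ell/n\rceil$. Cut column $l$ of $B$ into $\lfloor\varepsilon_l/E\rfloor+1$ pieces of degree less than $E$. This gives $B=\bar BJ$, where $\bar B$ has degree less than $E$ and at most $2n$ columns. Each row of $J$ has one nonzero entry, a power of $x$. So each vector $J(t)a$ costs $\tilde O(n)$ operations.

Divide the probes into $O(n)$ groups, each with at most $E$ probes and no repeated point. For each group, interpolate a polynomial vector of degree less than $E$ that takes the values $J(t)a$ at its points. Multiply $\bar B$ by the matrix of these $O(n)$ vectors. Then evaluate each column of the product at the points of its group. With fast polynomial arithmetic, the total is $\tilde O(n^\omega E)=\tilde O(\ell n^{\omega-1})$. ∎

The algorithm stores its $j$th family as a frame in which slot $\tau$ has a probe $(t_\tau^j,a_\tau)$. The initial frame has width zero. Lemma 4.1 performs the contractions in the Contract and Test Steps.

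For the Double Step, consider the map
$$(p_0,p_1)\longmapsto p(x)=p_0(\varphi(x))+x\,p_1(\varphi(x)).$$
The polynomials $\varphi^q$ and $x\varphi^q$ with $q<D_l$ have degrees $0,\dots,2D_l-1$. So this map is an isomorphism from $\Lambda\oplus\Lambda$ onto the space with bounds $2D_1,\dots,2D_n$. Since $\varphi(s_\tau)=\varphi(1-s_\tau)=t_\tau^j$, we have
$$p(s_\tau)=p_0(t_\tau^j)+s_\tau\,p_1(t_\tau^j),\qquad p(1-s_\tau)=p_0(t_\tau^j)+(1-s_\tau)\,p_1(t_\tau^j).$$
Thus the first two blocks of (6) are obtained by doubling every bound and giving $\tau$ and $\tau'$ the probes $(s_\tau,a_\tau)$ and $(1-s_\tau,a_\tau)$. This does not change the width.

For each $i\in H_j$, append $r_i$ coordinates with bound $1$. They hold the block of $M_i$ in (6). The width grows by at most $R$ per bit, so it never exceeds $bR$. Each frame has $O(L)$ probes, and the Draw Step makes their points distinct.

**Theorem 4.2.** *The rank $\mu$ and the top set $T$ can be found in $\tilde O(LR^{\omega-1})$ expected operations.* ∎

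This is Theorem 1.1(a).

## 5. Finding the partition.

This section partitions an independent vector by running the algorithm backward. The basic operation replaces each vector of an independent family by one of two summands.

**Lemma 5.1.** *In a frame of width $n$, let $x_\tau$ and $y_\tau$ be probes with a common point, for each $\tau$ in a set $Z$. Suppose that at most two indices share a point, and that the sums $x_\tau+y_\tau$ are linearly independent. In $\tilde O(|Z|n^{\omega-1})$ deterministic operations we can choose $z_\tau\in\{x_\tau,y_\tau\}$ so that the $z_\tau$ are linearly independent.*

**Proof.** Each sum is itself a probe. If $|Z|=1$, choose a nonzero summand. Otherwise divide $Z$ into halves $Z_1$ and $Z_2$.

Contract the sums of $Z_2$. The sums of $Z_1$ stay independent, so we can make the choices for $Z_1$ recursively. The chosen probes and the sums of $Z_2$ are then independent together in the original frame. Now contract the chosen probes in the original frame, and make the choices for $Z_2$ recursively.

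By Lemma 4.1, each level of the recursion uses $\tilde O(|Z|n^{\omega-1})$ operations. There are $O(\log|Z|)$ levels. ∎

Let $y\le w$ be an independent vector. Run the algorithm with capacities $y$, and save the frames of the successful attempt. From now on $c^j$, $\Gamma_j$ and $Z_*$ refer to this run. We have $\hat\mu=y(S)=c^b(S)+|Z_*|$, so no contraction loses any rank. That is, $Z_*$ is independent in the last frame, and each $\Gamma_j$ is independent modulo $C_j\oplus C_j\oplus0$.

A *node* is a pair $(j,Z)$ with $Z\subseteq Q$ independent in the $j$th frame. Its *load* is the vector $c^j+[Z]$. The root $(b,Z_*)$ has load $y$. A node $(j+1,Z)$ is expanded as follows.

*Split Step.* The vectors (6) of $Z\cup\Gamma_j$ are independent in
$$V_j/C_j\ \oplus\ V_j/C_j\ \oplus\ \bigoplus_{i\in H_j}F^{r_i}.$$
Represent them by placing two copies of the $j$th frame side by side, followed by $r_i$ coordinates with bound $1$ for each $i\in H_j$. Both $\tau$ and $\tau'$ now have the point $t_\tau^j$. The width is $O(bR)$.

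Number the blocks in binary, and apply Lemma 5.1 once for each bit position. In each application, $x_\tau$ is the part of the current vector in the blocks whose bit is $0$, and $y_\tau$ is the rest. After $\lceil\log_2(h+2)\rceil$ applications, every vector lies in a single block, and the family is still independent.

After twins are replaced by their slots, the first two blocks give sets $Z^0,Z^1\subseteq Q$ that are independent in the $j$th frame. The children of the node are $(j,Z^0)$ and $(j,Z^1)$. The block of $M_i$ gives an independent set $I_i$ of $M_i$. ∎

Every member of $Z\cup\Gamma_j$ goes to exactly one block. Therefore
$$c^{j+1}+[Z]=(c^j+[Z^0])+(c^j+[Z^1])+\sum_{i\in H_j}\chi(I_i).\tag{8}$$
A node with $j=0$ has load zero. So by (8), the sets $I_i$ produced throughout the tree add up to $y$. The number produced for $M_i$ is
$$\sum_{j\,:\,i\in H_j}2^{b-j-1}=k_i .$$
These sets therefore form a partition of $y$.

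The Split Step is deterministic, so the saved frames fix this partition. Number the sets of $M_i$ by level, and from left to right within a level. A requested set is found by at most $b$ Split Steps along a path from the root.

To list all the nonempty sets, expand only the nodes with nonzero load. A node has $|Z\cup\Gamma_j|$ at most the size of its load. By (8), the loads on any one level have total size at most $y(S)$.

**Theorem 5.2.** *Let $y\le w$ be independent. After $\tilde O(LR^{\omega-1})$ expected operations, any set of a fixed partition of $y$ can be found in $\tilde O(LR^{\omega-1})$ operations. All its nonempty sets can be listed in $\tilde O(y(S)R^{\omega-1})$ operations.* ∎

## 6. Costs, covering and packing.

This section solves the problems that involve a monotone sequence of capacity vectors. We combine Theorem 4.2 with the standard decomposition method for submodular functions [Fu].

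Top sets grow with the capacities, whether or not the capacities are integers. To see this, let $w\le w'$ have top sets $X$ and $X'$. Let $G$ and $G'$ be the corresponding functions minimized in (1). By submodularity,
$$G(X\cap X')+G'(X\cup X')\le G(X)+G'(X')-(w'-w)(X-X').$$
So $X\cup X'$ minimizes $G'$, and $X\subseteq X'$.

**Lemma 6.1.** *Let $w^{(0)}\le\dots\le w^{(N)}$ be integer capacity vectors whose entries can be computed on demand with $O(1)$ integer operations. Suppose that $N$, the entries and the multiplicities are at most $(LU)^{O(1)}$. Let $T_q$ be the top set for $w^{(q)}$, and put $T_{-1}=\emptyset$ and $T_{N+1}=S$. The numbers $q(e)=\min\{q:e\in T_q\}$ can all be found in $\tilde O(LR^{\omega-1})$ expected operations.*

**Proof.** A subproblem consists of indices $a<c$ for which $T_a$ and $T_c$ are known, together with matrices for the minors $(M_i|T_c)/T_a$. If $c=a+1$, every element of $T_c-T_a$ has $q(e)=c$. If $T_a=T_c$, there is nothing to do.

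Otherwise take the middle index $q$. Since $T_a\subseteq T_q\subseteq T_c$, the set $T_q-T_a$ is the top set of the minors for the capacities $w^{(q)}$. Find it by Theorem 4.2. Then use Gaussian elimination to restrict to it and to contract it. This gives the subproblems $(a,q)$ and $(q,c)$.

The subproblems on one level of the recursion have at most $L$ columns in all, and each has at most $R$ rows. There are $O(\log(N+2))$ levels. ∎

To find a base of maximum cost, sort the elements $e_1,\dots,e_m$ by nonincreasing cost. Let $w^{(q)}$ agree with $w$ on the first $q$ elements and vanish elsewhere. The greedy algorithm, run on the matroid sum with $w_e$ copies of each $e$, selects the base
$$y(e_q)=f\langle w^{(q)}\rangle-f\langle w^{(q-1)}\rangle .$$
Here $f\langle w^{(q)}\rangle=f(T_q)+w^{(q)}(S-T_q)$. One elimination per summand, with the columns sorted by $q(e)$, gives all the values $f(T_q)$. The second term is the sum of $w(e_p)$ over the $p$ with $p\le q<q(e_p)$. Prefix sums give it for all $q$.

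**Theorem 6.2.** *A base of maximum cost can be found in $\tilde O(LR^{\omega-1})$ expected operations.* ∎

Together with Theorems 4.2 and 5.2, this proves Theorem 1.1.

We turn to the principal partition. Assume $f(\{e\})>0$ and $w_e>0$ for every $e$. As $\lambda$ grows from zero, the top set for the capacities $\lambda w$ runs through a chain
$$\emptyset=X_0\subset X_1\subset\dots\subset X_l=S.$$
The top set is $X_p$ on the interval $[\lambda_p,\lambda_{p+1})$, where $\lambda_0=0$, $\lambda_{l+1}=\infty$, and
$$\lambda_p=\frac{f(X_p)-f(X_{p-1})}{w(X_p-X_{p-1})}\qquad(1\le p\le l).$$
The differences $X_p-X_{p-1}$ form the *principal partition* [Fu]. For one matroid with unit capacities, the chain contains the augmented $k$-minors of Bruno and Weinberg [BW] for every $k$.

Let $W=w(S)$. Each $\lambda_p$ with $p\le l$ is at most $f(S)$ and has denominator at most $W$. So each of the intervals contains a point $q/W^2$ with $0\le q\le W^2f(S)$. Apply Lemma 6.1 with multiplicities $W^2k_i$ and capacities $w^{(q)}=qw$. This finds the chain, and the values $f(X_p)$ are computed as above.

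**Theorem 6.3.** *If $f(\{e\})>0$ and $w_e>0$ for all $e$, then the principal partition and its values $\lambda_p$ can be found in $\tilde O(LR^{\omega-1})$ expected operations.* ∎

Now let $M$ be a single matroid. Its *covering number* is the least number of independent sets that contain each $e$ exactly $w_e$ times. Its *packing number* is the greatest number of bases that contain each $e$ at most $w_e$ times.

**Corollary 6.4.** *Let $M$ be given by an $r\times m$ matrix with no zero column. Each of the following takes $\tilde O(mr^{\omega-1})$ expected operations.*

*(a) For positive integer capacities at most $U$, find the covering and packing numbers, with an optimum covering and packing in the form of Theorem 1.1(c). For unit capacities, list the sets explicitly.*

*(b) For $x\in[0,1]^S$ with common denominator $k\le U$, decide whether $x$ lies in the independent set polytope of $M$. If it does not, find a set $X$ maximizing $x(X)-\rho(X)$. If it does, draw a random independent set that contains each $e$ with probability exactly $x_e$.*

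**Proof.** For (a), apply Theorem 6.3 to $f=\rho$. The extreme values are
$$\lambda_1=\min_{X\ne\emptyset}\frac{\rho(X)}{w(X)},\qquad \lambda_l=\max_{X\ne S}\frac{\rho(S)-\rho(X)}{w(S-X)} .$$
By Edmonds' theorems [Ed65a-b], the covering number is $\lceil1/\lambda_1\rceil$ and the packing number is $\lfloor1/\lambda_l\rfloor$. Both are at most $mU$. Apply Theorem 1.1 with each as the multiplicity. For unit capacities $\mu\le m$, so listing the sets stays within the bound.

For (b), use multiplicity $k$ and capacities $w=kx$. By (1), $x$ lies in the polytope exactly when $\mu=w(S)$, and $T$ maximizes $x(X)-\rho(X)$. If $\mu=w(S)$, request one of the $k$ sets of the partition uniformly at random. ∎

## 7. Sparse, integer and parallel versions.

This section gives three variants of the algorithm. The first supplies the first two rows of Table I. It uses Karger's random sampling method for matroid bases [K].

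**Theorem 7.1.** *Let $A$ be an $r\times m$ matrix with no zero column. Let $k$ and the capacities be positive integers at most $U$. A base of the $k$-fold sum, and the nonempty sets of a partition of it, can be found in $\tilde O(|A|+\mu r^{\omega-1})$ expected operations. The probability of error is at most $1/m$.*

**Proof.** Order the elements at random, and let $E_j$ consist of the first $\min\{2^j,m\}$. Suppose we have a base $y$ for the capacities restricted to $E_j$. Its support has at most $\mu$ elements. Find the top set $X$ for the capacities $y$ on this support. By (1), the top set for $y$ on all of $S$ is the span of $X$ in $M$.

Call an element of $E_{j+1}-E_j$ *new* if it lies outside this span. In the sum, $y$ spans every copy of the other elements of $E_{j+1}-E_j$. So we get a base for $E_{j+1}$ by applying Theorem 6.2 to the new elements and the support of $y$, with their original capacities.

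An element $e$ is new only if it lies in the support of every base for $E_j\cup\{e\}$. Fix a position after the first $2^j$, and condition on the set formed by $E_j$ and the element in that position. That element is uniformly distributed in the set. So it is new with probability at most $\mu/(2^j+1)$. The expected number of new elements is therefore at most $\mu$.

To recognize new elements, take a random linear functional that vanishes on the columns of $X$. Draw its free coordinates from a set of $m^2$ field elements, and apply it to the columns of $E_{j+1}-E_j$. Each new element is missed with probability at most $1/m^2$. Over all rounds, these tests use $O(|A|)$ operations.

In the absence of errors, the other work in each of the $O(\log m)$ rounds is $\tilde O(\mu r^{\omega-1})$ in expectation. A run with an error costs $\tilde O(mr^{\omega-1})$ and has probability at most $1/m$. Finally apply Theorem 5.2 to the support of the last base. ∎

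Over a finite field, our bounds are also bounds on bit operations, with a further factor polynomial in $\log|F|$. For matrices of $\beta$-bit integers, one can work modulo a random prime.

To justify this, fix a partition of a base of maximum cost. For each $e\notin T$, also fix a partition of a base for the capacities $w+\chi(\{e\})$. These partitions contain at most $(m+1)hU$ sets. The independence of each set is witnessed by a nonzero minor of $O(R(\beta+\log R))$ bits. With high probability, a random prime of $O(\log(LU\beta))$ bits divides none of these minors.

Reduction modulo a prime creates no new independent sets. So such a prime preserves $\mu$, $T$ and the maximum cost of a base. Thus for integer matrices, Theorem 1.1 holds for bit operations as a Monte Carlo result. The bounds gain a factor polynomial in $\log\beta$, and an additive term nearly linear in the length of the input.

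The last variant minimizes a larger class of submodular functions in parallel. We use the result of Kaltofen and Pan [KP] that, over any field, the solution set of an $n\times n$ linear system can be found by a randomized algorithm with $\tilde O(n^\omega)$ work and polylogarithmic depth.

**Theorem 7.2.** *Let $\rho_i$ and $\rho'_i$ be rank functions of matroids given over one field, by matrices of full row rank with $L$ columns in all. Assume every element of $S$ indexes some column. Let $k_i,k'_i\ge0$ and $z_e$ be integers of absolute value at most $U$. With high probability, the function*
$$\sum_i k_i\rho_i(X)+\sum_i k'_i\rho'_i(S-X)-z(X)$$
*can be minimized with $\tilde O(L^\omega)$ field operations and depth polynomial in $\log(LU)$.*

**Proof.** Let $\rho_i^*$ be the rank function of the dual of the $i$th primed matroid, on its column set $S'_i$. Then
$$\rho'_i(S-X)=\rho_i^*(X\cap S'_i)-|X\cap S'_i|+\rho'_i(S).$$
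A kernel computation represents the dual. So up to a constant, the function has the form $f(X)-w(X)$, with $|w_e|\le(L+1)U$. Elements with $w_e<0$ lie in no minimizer and can be deleted. What remains is (1), up to a constant.

In the implementation of Theorem 3.4, each of the $O(\log LU)$ bits needs a constant number of kernel computations and matrix products of order $O(L)$. The ranks in the Test Step are computed in parallel. Now apply [KP]. ∎

Two special cases deserve mention. By the polymatroid intersection theorem [S, Chapter 46], the case $z=0$ gives the largest size of a vector that is independent in two given sums.

The second is the minimum $s$-$t$ cut of a directed graph with $a$ arcs and integer capacities at most $U$. An arc $uv$ leaves $X$ exactly when $\min\{1,|X\cap\{u,v\}|\}-|X\cap\{v\}|$ equals $1$; otherwise this expression is $0$. Its first term is the rank function of two parallel elements. A large positive $z_s$ and a large negative $z_t$ force $s\in X$ and $t\notin X$. So a minimum cut can be found, with high probability, using $\tilde O(a^\omega)$ work and depth polynomial in $\log(aU)$.
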